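# Lévy-driven isotropic random fields on the sphere, exact recovery of correlations under pure-jump noise and the cosmic variance problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study one realization, on the whole unit sphere, of a finite-variance Lévy noise smoothed by a square-integrable zonal kernel. Suppose that the covariance function is strictly positive definite. If the noise has no Gaussian part, we prove that almost every non-constant realization determines the correlation function, with the monopole removed, exactly. The estimator uses no knowledge of the kernel or of the noise. If there is a Gaussian part, exact recovery is impossible, and we find the sharp high-frequency value of the remaining cosmic variance. For noises with infinitely many jumps, we characterize the pairs of such fields whose laws are singular. Finally, we consider pure-jump noise of index $1<\beta<2$ and kernels whose coefficients vary smoothly over the last observed octave. Ratios of low-frequency spectral values are then estimated from a map of resolution $L$ with error of order $L^{1-2/\beta}$, which is optimal up to a logarithmic factor.

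**MSC 2020 subject classifications:** Primary 62M30, 60G60; secondary 60G30, 62M15.

**Keywords and phrases:** Angular spectrum, blind deconvolution, cosmic variance, Laplace-Beltrami model, Lévy noise.

**Contents**

1. Introduction
2. Preliminaries
3. Recovery of the correlation function
4. Singularity of the laws and the remaining cosmic variance
5. Dealing with finite resolution
6. Conclusion

Appendix A: Examples

Appendix B: Auxiliary formulae

## 1. Introduction

We are concerned with what one realization of an isotropic random field $T$ on the unit sphere $\mathbb S_2$ reveals about its covariance function

$$\mathcal C(\cos\gamma)=\sum_{\ell\ge0}f_\ell\,\frac{2\ell+1}{4\pi}P_\ell(\cos\gamma).$$

The question comes from cosmology, where there is only one sky to observe. For a Gaussian field, the empirical spectrum $\widehat f_\ell$ satisfies

$$\mathbb E\big(\widehat f_\ell/f_\ell-1\big)^2=\frac{2}{2\ell+1},\tag{1.1}$$

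however precisely the field is measured. This is the *cosmic variance*.

Leonenko, Taqqu and Terdik [17], see also Roy [24], found the exact Rosenblatt-type law of the resulting error in the empirical covariance. They point out that (1.1) obstructs nonparametric estimation, and they propose to learn the low frequencies from the high ones through a parametric model. For Gaussian fields such a model is indispensable, because changing finitely many positive $f_\ell$ gives an equivalent law.

We ask whether this obstruction is due to having one realization or to Gaussianity. To separate the two, we replace the white noise which drives the field by a Lévy noise, and we leave the spectrum unrestricted. Within this class, and for strictly positive definite $\mathcal C$, the answer is that Gaussianity is responsible. For pure-jump noise, one non-constant realization on the whole sphere almost surely determines every $f_\ell$, $\ell\ge1$, up to a single common factor. For noise with a Gaussian part, it does not.

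The information lies in the directions of the multipoles, which the empirical covariance discards. A multipole of high degree $L$ has peaks at the jumps of the noise and at their antipodes, of order $\sqrt L$ times its root mean square. Their positions and relative heights do not depend on $f_L$. From them one can rebuild the low multipoles of the noise and divide them out.

Lévy-driven fields on the sphere appear in [12], [28], and Matérn fields with non-Gaussian noise in [6]. Other non-Gaussian spherical models are constructed in [4], [11]. By [3], the harmonic coefficients of a non-Gaussian isotropic field must be dependent, and our estimator exploits this dependence. High-frequency consistency of $\widehat f_\ell$ is studied in [20].

That non-Gaussianity helps to identify a linear filter is classical [19], see also [15]. Those results use a growing observation window, in which the covariance is estimable in any case. Recovery of a finite signal from its Fourier phases goes back to [13]. Recovery of finitely many point sources is treated in [5], [9] on the sphere with a known kernel, and in [8] with an operator from a known finite-dimensional family. It is also classical that the path of a pure-jump Lévy process determines its drift [25, §33]. Here the domain is compact, every coefficient of the kernel is unknown, and the jumps may be dense and of infinite variation.

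The plan is the following. Section 2 introduces the model, and Section 3 proves exact recovery. Section 4 describes what can be identified when a Gaussian part may be present. Section 5 treats maps of finite resolution, and Section 6 concludes. Appendix A contains examples, two of which show that neither strict positive definiteness nor full coverage of the sphere can be dropped. Appendix B states the known results that we use.

Theorem 3.2 is the main result. Theorem 4.2 gives the high-frequency formula which replaces (1.1) for noise with both a Gaussian part and jumps. Theorems 5.1 and 5.2 determine, up to a logarithm, how fast the cosmic variance disappears with the resolution, for pure-jump noise of index $1<\beta<2$ and kernels that are regular on the last observed octave.

## 2. Preliminaries

Let $\mu$ be the uniform probability measure on $\mathbb S_2$, let $\|\cdot\|$ be the norm of $L_2(\mu)$, and let $d$ be the geodesic distance. Put

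$$D(x,y)=\min\{d(x,y),d(x,-y)\}.$$

The space $\mathcal H_\ell$ of real spherical harmonics of degree $\ell$ has dimension $2\ell+1$ and reproducing kernel $Z_\ell(x,y)=(2\ell+1)P_\ell(x\cdot y)$.

A centered *Lévy noise* with finite variance is given by

$$\Lambda(\varphi)=\sigma W(\varphi)+\iint u\,\varphi(y)\,\widetilde N(du,dy),\qquad \varphi\in L_2(\mu).$$

Here $\sigma\ge0$ and $W$ is Gaussian white noise. The process $N=\{(u_i,x_i)\}$ is an independent Poisson process on $(\mathbb R\setminus\{0\})\times\mathbb S_2$ with intensity $\nu\otimes\mu$, and $\widetilde N=N-\nu\otimes\mu$. We assume throughout that

$$\tau^2=\int u^2\,\nu(du)<\infty,\qquad v=\sigma^2+\tau^2>0.$$

The noise is *pure-jump* if $\sigma=0$. We write $Q=\sum_iu_i^2$ and $u_*=\max_i|u_i|$, with $u_*=0$ if $N$ is empty. Both are finite a.s., and $u_*>0$ a.s. when $\nu$ is infinite. Given the sizes $u_i$, the positions $x_i$ are independent and uniform. In particular, a.s. no two are equal or antipodal.

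A *kernel* is a function $K=\sum_\ell(2\ell+1)k_\ell P_\ell$ with real coefficients and $\sum(2\ell+1)k_\ell^2<\infty$. The field

$$T(x)=\int_{\mathbb S_2}K(x\cdot y)\,\Lambda(dy)$$

is isotropic. Its projection on $\mathcal H_\ell$, the *multipole* of degree $\ell$, is

$$T_\ell=k_\ell\Lambda_\ell,\qquad \Lambda_\ell(x)=\Lambda(Z_\ell(x,\cdot))=\sigma W_\ell(x)+J_\ell(x).\tag{2.1}$$

The $W_\ell$ are independent standard Gaussian vectors in $\mathcal H_\ell$, and $J_\ell$ is the contribution of the jumps. The spectrum is $f_\ell=4\pi vk_\ell^2$, so every continuous isotropic covariance function occurs with every noise. Our target is the correlation function of the field with its spatial mean $T_0$ removed,

$$\rho(\cos\gamma)=\frac{\sum_{\ell\ge1}(2\ell+1)f_\ell P_\ell(\cos\gamma)}{\sum_{\ell\ge1}(2\ell+1)f_\ell}.\tag{2.2}$$

The only condition on the kernel needed for exact recovery is the following. It is equivalent to strict positive definiteness of $\mathcal C$, see [7].

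**Assumption (S):** $f_\ell>0$ for infinitely many even and infinitely many odd $\ell$.

For rates of convergence we shall also use the tail condition

$$\nu(|u|>t)\le At^{-\beta},\qquad t>0,\tag{2.3}$$

with an index $0<\beta<2$. It implies $\int_{|u|\le t}u^2\nu(du)\le Ct^{2-\beta}$.

**Lemma 2.1.** *For $\ell\ge1$ put $J_\ell^t=\sum_{|u_i|>t}u_iZ_\ell(\cdot,x_i)$.*

*(i) $J_\ell^t\to J_\ell$ a.s. as $t\downarrow0$, and*

$$\mathbb E\sup_{z\le t}\|J_\ell-J_\ell^z\|^2\le4(2\ell+1)\int_{|u|\le t}u^2\nu(du).$$

*(ii) $J_\ell\ne0$ a.s. on $\{u_*>0\}$.*

*(iii) $\|J_\ell\|^2/(2\ell+1)\to Q$ in probability as $\ell\to\infty$.*

*Proof.* Since $\int Z_\ell(x,y)\mu(dy)=0$, the sum $J_\ell^t$ needs no compensation. Thus $J_\ell-J_\ell^t$ is the compensated integral over $|u|\le t$. This is a martingale in $t$, and Doob's inequality gives (i).

For (ii), condition on all the sizes and on all positions but $x_1$. Then $J_\ell$ equals $u_1Z_\ell(\cdot,x_1)$ plus a fixed vector, and the map $x\mapsto Z_\ell(\cdot,x)$ is at most two-to-one.

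For (iii), write

$$\frac{\|J_\ell^t\|^2}{2\ell+1}=\sum_{|u_i|,|u_j|>t}u_iu_jP_\ell(x_i\cdot x_j).$$

Given the sizes, the terms belonging to different unordered pairs $i\ne j$ are centered and uncorrelated. Hence the off-diagonal sum has conditional second moment at most $2Q^2/(2\ell+1)$. Let $t\downarrow0$ and apply Fatou's lemma. $\square$

By (i), $(J_\ell)_{\ell\ge1}$ is a function of $N$ which does not involve $\nu$.

## 3. Recovery of the correlation function

We first describe a single multipole of high degree. Put

$$F_L=\frac{\Lambda_L}{2L+1},\qquad s=L^{-1/8},\qquad r=L^{-1/2},\qquad \eta=9s\log L.$$

Let $I=\{i:|u_i|>s\}$ and $B_i=\{x:D(x,x_i)\le r\}$. Let $\alpha$ be the function equal to $u_i$ at each $x_i$ and to zero elsewhere.

**Lemma 3.1.** *Let $\sigma\ge0$. Almost surely, for all large $L$, we have $D(x_i,x_j)>5r$ for distinct $i,j\in I$, and*

$$\begin{aligned}|F_L(x)-u_iP_L(x\cdot x_i)|&\le\eta,&&x\in B_i,\ i\in I,\\ |F_L(x)|&\le\eta,&&x\notin\textstyle\bigcup_{i\in I}B_i.\end{aligned}\tag{3.1}$$

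*In particular $\big|\|F_L\|_\infty-u_*\big|\le\eta$. Moreover, almost surely,*

$$F_L(x)-\alpha(x)-(-1)^L\alpha(-x)\to0\qquad\text{for every }x\in\mathbb S_2.\tag{3.2}$$

*Proof.* Suppose that the separation fails for some $L\in[2^m,2^{m+1}]$. Then two jumps of modulus above $2^{-(m+1)/8}$ lie within $D$-distance $5\cdot2^{-m/2}$. Since $\nu(|u|>z)\le\tau^2z^{-2}$, the expected number of such pairs is at most $C\tau^42^{m/2}2^{-m}$. This is summable, so the Borel-Cantelli lemma gives the separation.

Write

$$F_L(x)=\sum_{i\in I}u_iP_L(x\cdot x_i)+R_L(x),$$

where $R_L\in\mathcal H_L$ comes from the Gaussian part and from the jumps with $|u|\le s$. We have $|P_L|\le1$, $\int P_L^2d\mu=1/(2L+1)$, and $e^z-1-z\le z^2$ for $|z|\le1$. The Lévy-Khintchine formula therefore gives

$$\mathbb E\,e^{\pm R_L(x)/s}\le\exp\frac{v}{s^2(2L+1)}\le e^v.$$

Hence $\mathbb P(|R_L(x)|>4s\log L)\le2e^vL^{-4}$. By (B.2), $\|R_L\|_\infty$ is at most twice the maximum of $|R_L|$ over a $1/(2L)$-net, which can be chosen with $O(L^2)$ points. Thus a.s. $\|R_L\|_\infty\le8s\log L$ for all large $L$.

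By (B.1), $|P_L(x\cdot x_j)|\le(Lr)^{-1/2}=s^2$ for $x\notin B_j$. Also $\sum_{j\in I}|u_j|\le Q/s$. The terms with $x\notin B_j$ thus contribute at most $Qs$, which is eventually below $s\log L$. This proves (3.1).

For fixed $z>0$, the same argument applied to the jumps with $s<|u_i|\le z$ gives

$$\sup_x\Big|F_L(x)-\sum_{|u_i|>z}u_iP_L(x\cdot x_i)\Big|\le z+\eta.$$

Now $P_L(\pm1)=(\pm1)^L$, and $P_L\to0$ on $(-1,1)$. Letting $L\to\infty$ and then $z\downarrow0$ proves (3.2). $\square$

We now define the estimator. Suppose that $T_L\neq0$, and put

$$G=T_L/\|T_L\|_\infty,\qquad t=L^{-1/25}.$$

Select a maximizer $y_1$ of $|G|$ and delete the set $\{D(\cdot,y_1)<3r\}$. Select a maximizer $y_2$ on the remaining set, delete $\{D(\cdot,y_2)<3r\}$, and continue as long as some remaining point has $|G|>t$. Ties are broken lexicographically. The procedure stops because the selected points are $3r$-separated. Let

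$$\phi_t(u)=\frac ut\int_t^{2t}\mathbf 1\{|u|>z\}\,dz.$$

This function is odd, is $3$-Lipschitz, and vanishes on $[-t,t]$. For $\ell$ of the same parity as $L$, define

$$\widehat J_{\ell,L}=\sum_j\phi_t(G(y_j))\,Z_\ell(\cdot,y_j),\qquad \widetilde f_{\ell,L}=\frac{\|T_\ell\|^2}{\|\widehat J_{\ell,L}\|^2},\tag{3.3}$$

with $\widetilde f_{\ell,L}=0$ if the denominator vanishes. Only $T_\ell$ and $T_L$ enter (3.3). We have not tried to optimize the exponents.

**Theorem 3.1.** *Let $\sigma\ge0$ and $\ell\ge1$. Let $L\to\infty$ through degrees of the same parity as $\ell$ for which $k_L\ne0$. Then*

$$\operatorname{sgn}(k_L)\,u_*\,\widehat J_{\ell,L}\to J_\ell\qquad\text{a.s. on }\{u_*>0\}.$$

*Under (2.3), the error on this event is $O_{\mathbb P}(L^{-(2-\beta)/50})$.*

*Proof.* Fix an outcome with $u_*>0$ for which Lemmas 2.1(i) and 3.1 hold. Put $m_L=\|F_L\|_\infty$ and $t'=tm_L$. Then $|m_L-u_*|\le\eta$ and $t'\ge40\eta$ for large $L$. Since $G=\operatorname{sgn}(k_L)F_L/m_L$,

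$$\operatorname{sgn}(k_L)\,m_L\widehat J_{\ell,L}=\sum_j\phi_{t'}(F_L(y_j))Z_\ell(\cdot,y_j).\tag{3.4}$$

We compare this with

$$\sum_i\phi_{t'}(u_i)Z_\ell(\cdot,x_i)=\frac1{t'}\int_{t'}^{2t'}J_\ell^z\,dz.\tag{3.5}$$

By (3.1), each selected point lies in some $B_i$ with $i\in I$. The deletion which follows removes all of $B_i$ and, by the separation, no point of any other $B_j$, $j\in I$. Hence the procedure selects exactly one maximizer of $|F_L|$ in each $B_i$ on which the maximum exceeds $t'$, and nothing else.

Suppose that $y\in B_i$ is selected. Then $|u_i|\ge t'-\eta\ge t'/2\ge20\eta$. From $|F_L(y)|\ge|F_L(x_i)|$ and (3.1),

$$|u_i|\big(1-|P_L(y\cdot x_i)|\big)\le2\eta.$$

So $|P_L(y\cdot x_i)|\ge0.9$, and (B.1) gives $L\sin D(y,x_i)\le0.8$. Thus $D(y,x_i)<1/L$ for large $L$.

The term of $y$ in (3.4) is unchanged when $y$ is replaced by $-y$, because $\ell$ and $L$ have the same parity. We may therefore assume $d(y,x_i)<1/L$. Then $P_L(y\cdot x_i)>0$ by (B.2), and so $|F_L(y)-u_i|\le3\eta$. The corresponding terms of (3.4) and (3.5) differ in norm by at most $C_\ell(\eta+u_*/L)$.

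If $i\in I$ and no point of $B_i$ is selected, then $|u_i|\le t'+\eta$, so $|\phi_{t'}(u_i)|\le3\eta$.

Only jumps with $|u_i|\ge t'/2$ contribute to either sum, and there are at most $4Q/t'^2$ of them. Therefore (3.4) and (3.5) differ by

$$O(\eta/t^2)=O(L^{-9/200}\log L)=o(t).$$

Finally, (3.5) is within $\sup_{z\le2t'}\|J_\ell-J_\ell^z\|$ of $J_\ell$, and $t'\le2u_*t$ eventually. By Lemma 2.1(i), this supremum tends to zero a.s. Under (2.3) it is $O_{\mathbb P}(t^{1-\beta/2})$, as one sees by restricting to the events $\{u_*\le n\}$. $\square$

**Theorem 3.2.** *Assume (S).*

*(a) Let $\sigma=0$. Almost surely on the event that $T$ is not constant, for every $\ell\ge1$,*

$$\lim_{L}\widetilde f_{\ell,L}=\frac{u_*^2}{4\pi\tau^2}\,f_\ell,\tag{3.6}$$

*where $L\to\infty$ through the degrees of the same parity as $\ell$ for which $T_L\ne0$. Hence there is a measurable map $\widetilde\rho$, depending neither on $K$ nor on $\nu$, such that*

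$$\widetilde\rho(T)=\rho$$

*a.s. on this event. The event has probability $1-e^{-\nu(\mathbb R)}$, which is one if $\nu$ is infinite.*

*(b) Let $\sigma>0$. Replacing finitely many nonzero $k_\ell$ by other nonzero values changes the law of $T$ into an equivalent law. Hence no such map exists, even if the law of the noise is known.*

*Proof.* (a) By (2.1) and Lemma 2.1(ii), the event in question is a.s. equal to $\{u_*>0\}$. On it, a.s. $J_\ell\ne0$ for all $\ell\ge1$, so that $T_L\ne0$ exactly when $k_L\ne0$. Theorem 3.1 gives

$$\widetilde f_{\ell,L}\to\frac{k_\ell^2\|J_\ell\|^2}{\|J_\ell\|^2/u_*^2}=u_*^2k_\ell^2,$$

which is (3.6). Define $\widetilde\rho$ by inserting these limits in (2.2). The common factor cancels.

(b) Given $N$, the multipoles are independent, and $T_\ell$ has the law $\mathcal N(k_\ell J_\ell,\sigma^2k_\ell^2\,\mathrm{Id})$. If $k_\ell\ne0$, this law has a positive density on $\mathcal H_\ell$. The conditional laws of the two fields are therefore equivalent, and so are their mixtures. $\square$

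**Remark 3.1.** The common factor in (3.6) cannot be found when $\nu$ is unknown. Indeed, adding a point mass to $\nu$ changes $\tau^2$, while with positive probability it adds no jump.

It can be found when $\sigma=0$, $\nu$ is known, and $\nu(|u|>z)\sim Az^{-\beta}$ as $z\downarrow0$ with $A,\beta>0$. By (3.2), the field determines the ratios $|u_i|/u_*$. The strong law for the Poisson process gives

$$z^\beta\,\#\{i:|u_i|/u_*>z\}\to Au_*^{-\beta},$$

so $u_*$ is determined. If $\nu$ is also symmetric, then $J_0$ needs no compensation and is a.s. nonzero [25, Theorem 27.4]. The proof of (3.6) then applies to $\ell=0$, and the entire covariance function $\mathcal C$ is recovered.

## 4. Singularity of the laws and the remaining cosmic variance

We next determine which models can be told apart from one realization. For Gaussian fields this is done in [2].

Given $c\ne0$ and $\epsilon=\pm1$, we may divide the noise by $c$ and transport it by $x\mapsto\epsilon x$, while replacing $k_\ell$ by $c\epsilon^\ell k_\ell$. The field does not change. We call this operation a *renormalization*.

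**Theorem 4.1.** *Let $T$ and $T'$ correspond to $(K,\sigma,\nu)$ and $(K',\sigma',\nu')$. Suppose that both satisfy (S) and that $\nu,\nu'$ are infinite. The laws of $T-T_0$ and $T'-T_0'$ fail to be mutually singular if and only if, after a renormalization of the second model, the following conditions hold:*

*(i) $\sigma=\sigma'$ and $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2<\infty$;*

*(ii) $(k_\ell)_{\ell\ge1}$ and $(k'_\ell)_{\ell\ge1}$ have the same support $S$;*

*(iii) if $\sigma=0$, then $k'_\ell=k_\ell$ on $S$, while if $\sigma>0$, then*

$$\sum_{\ell\in S}(2\ell+1)(k'_\ell/k_\ell-1)^2<\infty.\tag{4.1}$$

*Proof.* Suppose that the laws are not singular. Take a maximal coupling of them, and then draw the two noises from their conditional laws. The event $\{T_\ell=T'_\ell\text{ for all }\ell\ge1\}$ has positive probability. We work on it, discarding null sets.

Since $\Lambda_\ell$ and $\Lambda'_\ell$ are nonzero, (ii) holds. For $L\in S$ we have $F'_L=q_LF_L$, where $q_L=k_L/k'_L$ is deterministic. Evaluating at $x_1$ and using (3.2), we see that $q_L$ converges along each parity. By Lemma 3.1, both limits have modulus $u'_*/u_*>0$. After a renormalization, therefore, $q_L\to1$.

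Now (3.2), along both parities, gives $\alpha=\alpha'$, that is, $N=N'$. So the laws of $N$ and $N'$ are not singular, and (B.5) gives the condition on $\nu,\nu'$. Also $J_L=J'_L$, whence

$$\sigma'W'_L=q_L\sigma W_L+(q_L-1)J_L,\qquad L\in S.$$

Divide by $\sqrt{2L+1}$. The norms of $W_L$ and $W'_L$ then tend to one a.s., and the norm of $J_L$ is bounded along a subsequence by Fatou's lemma. Hence $\sigma=\sigma'$. If $\sigma=0$, the same identity and Lemma 2.1(ii) give $q_L=1$ on $S$.

Let $\sigma>0$. For a given configuration $N$, the Hellinger affinity of the two conditional laws of the multipole of degree $\ell\in S$ is

$$\left(\frac{2|k_\ell k'_\ell|}{k_\ell^2+k_\ell'^2}\right)^{\ell+1/2}\exp\left(-\frac{(k_\ell-k'_\ell)^2\|J_\ell\|^2}{4\sigma^2(k_\ell^2+k_\ell'^2)}\right).\tag{4.2}$$

Suppose that (4.1) fails. Since $q_L\to1$, the product of (4.2) over $S$ is then zero for every $N$. The joint laws of $(N,T-T_0)$ and $(N',T'-T'_0)$ would be singular, although these pairs coincide with positive probability. This proves necessity.

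Conversely, assume (i)–(iii). By (B.5), the laws of $N$ and $N'$ have positive affinity. If $\sigma=0$, the two centered fields are the same function of $N$ and of $N'$. If $\sigma>0$, then (4.1) and $\mathbb E\|J_\ell\|^2=(2\ell+1)\tau^2$ show that the product of (4.2) is a.s. positive. In both cases the joint laws have positive affinity, and hence so do the laws of the centered fields. $\square$

With a Gaussian part, the jumps are still recovered by Theorem 3.1, but they no longer account for all of $\Lambda_\ell$. To quantify what remains, fix the law of the noise and all coefficients other than $k_\ell$. Put

$$V_\ell=\inf_{\widehat\theta}\ \sup_{k_\ell>0}\ \mathbb E\big(\widehat\theta(T)-\log f_\ell\big)^2,$$

where the infimum runs over all estimators. This is the minimax counterpart of (1.1).

**Theorem 4.2.** *Assume (S) and $\sigma>0$. For every $\ell\ge1$,*

$$V_\ell\ge\frac{2}{2\ell+1}\cdot\frac{2\sigma^2}{2\sigma^2+\tau^2}.\tag{4.3}$$

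*Moreover, as $\ell\to\infty$,*

$$V_\ell\sim\frac{2}{2\ell+1}\ \mathbb E\,\frac{2\sigma^2}{2\sigma^2+Q}.\tag{4.4}$$

*Proof.* Put $n=2\ell+1$, $m=\|J_\ell\|/\sigma$ and $\theta=\log(\sigma^2k_\ell^2)$. The parameter $\theta$ differs from $\log f_\ell$ by a known constant.

Given $N$, only the independent component $T_\ell$ depends on $\theta$. Its score is

$$\tfrac12\big(\|W_\ell\|^2-n\big)+\frac{\langle W_\ell,J_\ell\rangle}{2\sigma},$$

so the conditional Fisher information is $(2n+m^2)/4$. Apply the van Trees inequality conditionally on $N$, with priors whose Fisher information tends to zero. This gives

$$V_\ell\ge\mathbb E\,\frac4{2n+m^2}.$$

Jensen's inequality yields (4.3). Lemma 2.1(iii) and bounded convergence yield the lower bound in (4.4).

For the upper bound, note that $F_L$ is observed whenever $L\ne\ell$ and $k_L\ne0$. By Lemma 3.1 and Theorem 3.1, both $u_*$ and $J_\ell$ are therefore functions of the data. Let $e=J_\ell/\|J_\ell\|$, or a fixed unit vector if $J_\ell=0$. Put $X=\langle T_\ell,e\rangle$ and $Y=\|T_\ell\|^2-X^2$. Given $N$, these variables are independent, with

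$$X=\sigma k_\ell(m+\xi),\qquad Y=\sigma^2k_\ell^2\chi^2_{n-1},$$

where $\xi$ is standard normal. Define

$$\theta_1=\log\frac Y{n-1},\qquad\theta_2=\log\frac{X^2}{m^2},\qquad \widehat\theta=\frac{2n\,\theta_1+m^2\theta_2}{2n+m^2},$$

with $\widehat\theta=\theta_1$ if $m=0$.

Conditionally on $N$, the error $\theta_1-\theta$ has mean $O(1/n)$ and second moment $2/n+O(n^{-2})$. The error $\theta_2-\theta=2\log|1+\xi/m|$ has second moment at most $C/m^2$, and this moment is asymptotic to $4/m^2$ as $m\to\infty$. By independence, the cross term in the conditional risk of $\widehat\theta$ is $O(n^{-3/2})$.

It follows that $n$ times the conditional risk is bounded by an absolute constant. Since $m^2/n\to q=Q/\sigma^2$ in probability, it converges in probability to

$$\frac{8+4q}{(2+q)^2}=\frac4{2+q}.$$

Taking expectations completes the proof. $\square$

For $\nu=0$ we recover the value in (1.1). By (4.3), a small jump component can bring only a small gain.

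## 5. Dealing with finite resolution

Suppose now that only $T_0,\dots,T_L$ are observed. The rate in Theorem 3.1 needs no regularity of the kernel, but it is slow. We obtain a nearly optimal rate when the coefficients are regular on the last observed octave.

Let $1<\beta<2$. Fix an integer $p>4/(2-\beta)$, let $q=q(p)$ be as in (B.3), and fix a constant $A_1$.

**Assumption (R):** $k_j=a\,\kappa(j/L)$ for $L/2\le j\le L$, where $a\ne0$, and where $\kappa\ge1$ and $\|\kappa\|_{C^q}\le A_1$ on $[1/2,1]$.

Both $a$ and $\kappa$ are unknown and may depend on $L$. Nothing is assumed about $k_j$ for $j<L/2$, so the low frequencies cannot be extrapolated from the high ones.

Fix a smooth $b\ge0$ which is supported in $[1/2,1]$ and equals one on $[0.6,0.9]$. Form the small-scale map

$$F=\sum_jb(j/L)\,T_j.$$

For a constant $w\ge1$, define a maximal function of Peetre type and a nonlinear transform by

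$$M[F](x)=\sup_y\frac{|F(y)|}{(1+Ld(x,y)/w)^p},\qquad \Gamma[F]=\frac{F^3}{M[F]^2},\qquad \Gamma[0]=0.$$

Let $\Gamma_\ell$ be the projection of $\Gamma[F]$ on $\mathcal H_\ell$. The estimator is

$$\check f_\ell=\|T_\ell\|^2/\|\Gamma_\ell\|^2.$$

**Theorem 5.1.** *Let $\sigma=0$, and let $\nu$ be infinite and satisfy (2.3) with $1<\beta<2$. Let $w$ be a sufficiently large constant, depending only on $p$, $b$ and $A_1$. For fixed $\ell,\ell'\ge1$,*

$$\frac{\check f_\ell}{\check f_{\ell'}}=\frac{f_\ell}{f_{\ell'}}\Big(1+O_{\mathbb P}\big(L^{1-2/\beta}\big)\Big),\qquad L\to\infty,$$

*uniformly over all kernels which satisfy (R) and $k_\ell k_{\ell'}\ne0$.*

*Proof.* We have $\Gamma[cF]=c\Gamma[F]$ for real $c$. We may thus divide $F$ by $a$ without changing the ratio. Then $F(x)=\Lambda(\Psi_x)$, where

$$\Psi_y=\sum_j(b\kappa)(j/L)\,Z_j(\cdot,y).$$

Put $\omega(x,y)=(1+Ld(x,y))^{-p}$. By (B.3), $|\Psi_y(x)|\le CL^2\omega(x,y)$. We shall use that $\omega(x,z)\omega(z,y)\le\omega(x,y)$, and that $L^2\int\omega^cd\mu$ is bounded whenever $pc>2$.

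*Step 1: one jump.* The function $\Gamma[\Psi_y]$ is zonal about $y$. By the Funk-Hecke formula, for $h\in\mathcal H_\ell$,

$$\langle\Gamma[\Psi_y],h\rangle=g_\ell\,h(y),\qquad g_\ell=\int\Gamma[\Psi_y](x)P_\ell(x\cdot y)\,\mu(dx).\tag{5.1}$$

Since $|\Gamma[\Psi_y]|\le|\Psi_y|$, (B.2) gives $|g_\ell-g_0|\le C\ell/L$.

We claim that $g_0$ is bounded away from zero. The coefficients of $\Psi_y$ are nonnegative, so $m:=\|\Psi_y\|_\infty=\Psi_y(y)\le CL^2$. Hence

$$m\ge M[\Psi_y](x)\ge m\,(1+Ld(x,y)/w)^{-p},$$

and consequently

$$\big|\Gamma[\Psi_y]-\Psi_y^3/m^2\big|\le|\Psi_y|\big(1-M[\Psi_y]^2/m^2\big)\le\frac{2p}{w}\,L\,d(\cdot,y)\,|\Psi_y|.$$

The right side has integral at most $C/w$.

Expand $\int\Psi_y^3d\mu$ by (B.4). All terms are nonnegative. There are at least $cL^3$ triples of degrees in $[0.6L,0.9L]$ with even sum, and each contributes at least $cL^3L^{-2}$. So $\int\Psi_y^3d\mu\ge cL^4$, and $g_0\ge c-C/w$ for large $L$. These constants depend only on $p$, $b$ and $A_1$. We fix $w$ so that $g_0\ge c/2$.

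*Step 2: the size of the background.* For $\varphi\in L_2(\mu)$, split $\Lambda(\varphi)$ according to whether $|u\varphi(y)|\le z$ or not. By (2.3), the first part has variance at most $Cz^{2-\beta}\int|\varphi|^\beta d\mu$. As $\beta>1$, the second has absolute mean at most $Cz^{1-\beta}\int|\varphi|^\beta d\mu$. Hence

$$\mathbb P(|\Lambda(\varphi)|>z)\le Cz^{-\beta}\int|\varphi|^\beta d\mu.$$

In particular $\mathbb P(|F(x)|>L^2z)\le CL^{-2}z^{-\beta}$.

Apply (B.3) to a cutoff which equals one on $[1/2,1]$. The resulting kernel reproduces $F$, so

$$M[F](x)\le CL^2\int\omega(x,y)|F(y)|\,\mu(dy).$$

Weak $L_\beta$ is normable for $\beta>1$. By Minkowski's inequality, $\zeta=L^{-2}M[F](x)$ therefore also satisfies $\mathbb P(\zeta>z)\le CL^{-2}z^{-\beta}$. Integrating this tail gives

$$\mathbb E\min(\zeta,z)^2\le C\min\big(z^2,\,L^{-2}z^{2-\beta}\big).\tag{5.2}$$

*Step 3: near-additivity.* On the convex cone $|f|\le m$, the partial derivatives of $f^3/m^2$ are bounded by $3$ and $2$. Since $M[\cdot](x)$ is a seminorm, $|\Gamma[F+H]-\Gamma[F]|\le5M[H]$. Also $|\Gamma[H]|\le M[H]$. By symmetry,

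$$\big|\Gamma[F+H]-\Gamma[F]-\Gamma[H]\big|\le6\min\big(M[F],M[H]\big).\tag{5.3}$$

Let $h\in\mathcal H_\ell$ with $\|h\|=1$, and put

$$X=\langle\Gamma[F],h\rangle-g_\ell\Lambda(h).$$

This variable is square integrable. By isotropy, $\mathbb E\,\Gamma[F](x)$ is constant in $x$. As $\ell\ge1$, it follows that $\mathbb EX=0$.

Adding a point $(u,y)$ to $N$ adds $u\Psi_y$ to $F$. By (5.1), it changes $X$ by

$$\Delta_{u,y}X=\big\langle\Gamma[F+u\Psi_y]-\Gamma[F]-\Gamma[u\Psi_y],\,h\big\rangle.$$

We have $M[u\Psi_y](x)\le C|u|L^2\omega(x,y)$. Thus (5.2), (5.3) and Minkowski's inequality give

$$\big(\mathbb E|\Delta_{u,y}X|^2\big)^{1/2}\le C\min\big(|u|,L^{-1}|u|^{1-\beta/2}\big)\int|h(x)|\,L^2\omega(x,y)^{1-\beta/2}\,\mu(dx).$$

Because $p(1-\beta/2)>2$, Schur's test bounds the $L_2(\mu)$ norm of the last integral, as a function of $y$, by a constant.

Put $\delta=L^{-2/\beta}$. The Poincaré inequality (B.6) and (2.3) yield

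$$\begin{aligned}\mathbb EX^2&\le C\int_{|u|\le\delta}u^2\,\nu(du)+CL^{-2}\int_{|u|>\delta}|u|^{2-\beta}\,\nu(du)\\&\le C\delta^{2-\beta}+CL^{-2}\delta^{2-2\beta}\le CL^{2-4/\beta}.\end{aligned}$$

Summing over an orthonormal basis of $\mathcal H_\ell$, we obtain

$$\mathbb E\|\Gamma_\ell-g_\ell\Lambda_\ell\|^2\le C(2\ell+1)L^{2-4/\beta}.$$

Finally, $\Lambda_\ell$ is a.s. nonzero and does not depend on the kernel, while $|g_\ell-g_0|\le C\ell L^{1-2/\beta}$. Hence $\check f_\ell=g_0^{-2}k_\ell^2\big(1+O_{\mathbb P}(L^{1-2/\beta})\big)$, and the theorem follows. $\square$

The exponent cannot be improved, even if the law of the noise and all other coefficients are known.

**Theorem 5.2.** *Let $\sigma=0$, $0<\beta<2$ and*

$$\nu=\int_0^1\mathcal N(0,s^2)\,s^{-1-\beta}ds,$$

*which is infinite and satisfies (2.3). Fix $\ell\ge1$. Suppose that two kernels differ only in that $k'_\ell=(1+\varepsilon_L)k_\ell$, where*

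$$0<\varepsilon_L=o\big(L^{1-2/\beta}(\log L)^{1/2-1/\beta}\big).$$

*Then the total variation distance between the two laws of $(T_0,\dots,T_L)$ tends to zero, uniformly in the kernel.*

*Proof.* Write $u_i=s_i\xi_i$, where the $s_i$ form a Poisson process of intensity $s^{-1-\beta}ds$ on $(0,1)$ and the $\xi_i$ are independent standard normal variables. Then (2.3) holds with $A=\mathbb E|\xi_1|^\beta/\beta$.

Put $\Phi_x=\sum_{j\le L}Z_j(\cdot,x)$. We have $\|\Phi_x\|^2=(L+1)^2$, and $\int\Phi_x\otimes\Phi_x\,\mu(dx)$ is the identity on $\bigoplus_{j\le L}\mathcal H_j$. Given all $(s_i,x_i)$, the vector $Y=(\Lambda_0,\dots,\Lambda_L)$ is centered Gaussian with covariance

$$\Sigma=\sum_is_i^2\,\Phi_{x_i}\otimes\Phi_{x_i}.$$

Let $\lambda=64(L+1)^2\log L$ and $\delta=(1+\beta\lambda)^{-1/\beta}$. The number of indices with $s_i>\delta$ is Poisson with mean $\lambda$, so it exceeds $\lambda/2$ with probability tending to one. By (B.7), with probability tending to one,

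$$\Sigma\ge\varsigma^2\,\mathrm{Id},\qquad \varsigma^2=\lambda\delta^2/4\asymp(L^2\log L)^{1-2/\beta}.$$

On this event we can write, conditionally in law, $Y=Y'+\varsigma Y''$. Here $Y'$ has covariance $\Sigma-\varsigma^2\,\mathrm{Id}$, and $Y''$ is an independent standard Gaussian vector.

Condition also on $Y'$. Multiplying the block of degree $\ell$ by $1+\varepsilon_L$ changes its Gaussian law by at most $\varepsilon_L\|Y'_\ell\|/\varsigma+C_\ell\varepsilon_L$ in total variation. The expectation of $\|Y'_\ell\|^2$ over the event above is at most $(2\ell+1)\tau^2$. The unconditional distance is therefore at most $o(1)+C_\ell\varepsilon_L/\varsigma$, which tends to zero. Multiplying the blocks by $k_0,\dots,k_L$ cannot increase it. $\square$

## 6. Conclusion

For Lévy-driven fields with strictly positive definite covariance, observed on the whole sphere, the cosmic variance of the correlation function (2.2) is due entirely to the Gaussian part of the noise. Without that part, a non-constant realization determines $\rho$ with no model for the spectrum. With it, the attainable high-frequency precision is given by (4.4). For a nearly Gaussian field, as the microwave background is believed to be, (4.3) shows that (1.1) is close to the best possible within this class.

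At finite resolution our answer is less complete. The exponent $1-2/\beta$ is attained only for $1<\beta<2$ and under (R). If (2.3) holds with $\beta\le1$, then by finite variance it holds with every index in $(1,2)$. Theorem 5.1 then gives the error $O_{\mathbb P}(L^{-1+\varepsilon})$ for every $\varepsilon>0$. We have not determined the optimal exponent for $\beta<1$, or for kernels with no regularity.

## Appendix A: Examples

The last two examples use the normal inverse Gaussian (NIG) noise, for which

$$\mathbb Ee^{i\Lambda(\varphi)}=\exp\Big(-\int\psi(\varphi)\,d\mu\Big),\qquad\psi(z)=\sqrt{1+z^2}-1\ge|z|-1.$$

It is symmetric and pure-jump, has finite variance, and satisfies $\nu(|u|>z)\sim2/(\pi z)$. Under (S), Remark 3.1 shows that one realization on the whole sphere determines all of $\mathcal C$.

**Example A.1. Laplace-Beltrami model.** The solution of $(c^2-\Delta_B)T=\Lambda$, $c>0$, has $k_\ell=(\ell(\ell+1)+c^2)^{-1}$. Assumption (S) holds, and so does (R) for a suitable $A_1$.

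If $\sigma>0$, then (4.1) holds for any two values of $c$. By (4.2), $c$ cannot be estimated consistently. This includes the Gaussian model simulated in [17].

If $\sigma=0$ and $\nu$ is infinite, then $c$ is recovered exactly from

$$f_1/f_2=\big((6+c^2)/(2+c^2)\big)^2.$$

The remaining ratios are recovered too, so the model itself can be verified from the same realization.

**Example A.2. Assumption (S) cannot be dropped.** Take NIG noise. Suppose that $k_1k_2\ne0$ and that only finitely many odd coefficients are nonzero. Let $V$ be the sum of the spaces $\mathcal H_\ell$ over these odd degrees.

Replacing each $x_i$ by $\epsilon_ix_i$, with independent fair signs $\epsilon_i$, preserves the law of $N$ and leaves the even multipoles unchanged. Given $N$, the projection of the new noise on $V$ has characteristic function $\chi(h)=\prod_i\cos(u_ih(x_i))$, $h\in V$. We have

$$\mathbb E\chi(h)^2=\exp\Big(-\tfrac12\int\psi(2h)\,d\mu\Big),$$

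which is integrable over $V$. So the projection a.s. has a conditional density.

Dilations act continuously on integrable functions. Hence the law of $T$ is continuous in total variation as a function of $k_1\ne0$. Nearby values of $k_1$ thus give different correlation functions and laws which are not singular.

**Example A.3. The whole sphere is needed.** Take NIG noise, and suppose that $T$ is observed on a set $U$ which misses a cap of radius $2r_0<\pi$. Let $B$ be the concentric cap of radius $r_0$. Put

$$K_\theta(x\cdot y)=\mathbf 1\{d(x,y)<r_0\}+\theta\,x\cdot y,\qquad\theta>0.$$

Neither the even nor the odd part of $K_\theta$ is a polynomial, so (S) holds. For $x\in U$,

$$T(x)=\int_{B^c}\mathbf 1\{d(x,y)<r_0\}\,\Lambda(dy)+\theta\,x\cdot\Big(\int_{B^c}y\,\Lambda(dy)+\int_By\,\Lambda(dy)\Big).$$

The last integral is independent of the others. It has a density on $\mathbb R^3$, because its characteristic function is integrable. As before, the law of $T|_U$ is continuous in total variation as a function of $\theta$, and $\rho$ cannot be recovered exactly.

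## Appendix B: Auxiliary formulae

1. *Legendre polynomials* [26, Theorem 7.3.3]. For $L\ge1$ and $D=D(x,y)>0$,
$$|P_L(x\cdot y)|\le\Big(\frac2{\pi L\sin D}\Big)^{1/2}\le(LD)^{-1/2}.\tag{B.1}$$

2. *Bernstein's inequality*, applied on great circles. If $h$ is a spherical polynomial of degree at most $L$, then
$$|h(x)-h(y)|\le L\,d(x,y)\,\|h\|_\infty.\tag{B.2}$$

3. *Localized kernels* [23]. For each integer $p$ there is $q=q(p)$ such that, for $g\in C^q$ supported in $[1/4,2]$,
$$\Big|\sum_jg(j/L)Z_j(x,y)\Big|\le C_p\|g\|_{C^q}\,L^2(1+Ld(x,y))^{-p}.\tag{B.3}$$

4. *Triple products* [21, Chapter 3]. Put $a_n=4^{-n}\binom{2n}n\asymp(n+1)^{-1/2}$. If $i+j+k=2n$ is even and $i,j,k\le n$, then
$$\frac12\int_{-1}^1P_iP_jP_k\,dz=\frac{a_{n-i}\,a_{n-j}\,a_{n-k}}{(2n+1)\,a_n}\ge\frac c{(n+1)^2}.\tag{B.4}$$
Otherwise the integral is zero.

5. *Hellinger affinity.* The affinity $\int\sqrt{dP\,dP'}$ vanishes exactly when $P$ and $P'$ are singular. It is multiplicative over countable products [14]. For Poisson processes with intensities $\nu\otimes\mu$ and $\nu'\otimes\mu$ it equals [18]
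$$\exp\Big(-\tfrac12\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2\Big).\tag{B.5}$$

6. *Poincaré inequality* [16, Theorem 18.7]. Let $X$ be a square-integrable function of $N$, and let $\Delta_{u,y}X$ be its increment when $(u,y)$ is added to $N$. Then
$$\operatorname{Var}X\le\iint\mathbb E(\Delta_{u,y}X)^2\,\nu(du)\,\mu(dy).\tag{B.6}$$

7. *Matrix Chernoff bound* [27]. Let $X_1,\dots,X_n$ be independent symmetric $m\times m$ matrices with $0\le X_i\le R\,\mathrm{Id}$ and $\mathbb EX_i=\mathrm{Id}$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le n/2\Big)\le m\,e^{-n/(8R)}.\tag{B.7}$$

8. *Van Trees inequality* [10]. Consider a regular model with constant Fisher information $\mathcal I$, and a smooth compactly supported prior with Fisher information $\mathcal I_0$. The Bayes quadratic risk of every estimator is at least $1/(\mathcal I+\mathcal I_0)$.

## References

[1] Y. Aït-Sahalia and J. Jacod. Fisher's information for discretely sampled Lévy processes. *Econometrica*, 76:727–761, 2008. (Background for Section 5; see also [22].)

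[2] A. Arafat, E. Porcu, M. Bevilacqua, and J. Mateu. Equivalence and orthogonality of Gaussian measures on spheres. *J. Multivariate Anal.*, 167:306–318, 2018.

[3] P. Baldi and D. Marinucci. Some characterizations of the spherical harmonics coefficients for isotropic random fields. *Statist. Probab. Lett.*, 77:490–496, 2007.

[4] L. Beghin, N. Leonenko, and D. Marinucci. Grey random fields on the sphere. arXiv:2610.11806, 2026.

[5] T. Bendory, S. Dekel, and A. Feuer. Exact recovery of Dirac ensembles from the projection onto spaces of spherical harmonics. *Constr. Approx.*, 42:183–207, 2015.

[6] D. Bolin. Spatial Matérn fields driven by non-Gaussian noise. *Scand. J. Stat.*, 41:557–579, 2014.

[7] D. Chen, V. A. Menegatto, and X. Sun. A necessary and sufficient condition for strictly positive definite functions on spheres. *Proc. Amer. Math. Soc.*, 131:2733–2740, 2003.

[8] V. Debarnot and P. Weiss. Blind inverse problems with isolated spikes. arXiv:2111.02093, 2021.

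[9] F. Filbir, K. Schröder, and A. Veselovska. Super-resolution on the two-dimensional unit sphere. arXiv:2107.10762, 2021.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

[11] G. Greco and D. Marinucci. Sparsity for isotropic spherical random fields. arXiv:2601.21535, 2026.

[12] L. V. Hansen, T. L. Thorarinsdottir, and T. Gneiting. Lévy particles: modelling and simulating star-shaped random sets. CSGB Research Report, 2011.

[13] M. H. Hayes, J. S. Lim, and A. V. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.*, 28:672–680, 1980.

[14] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 49:214–224, 1948.

[15] J. Kampf, G. Shevchenko, and E. Spodarev. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. arXiv:1706.06289, 2017.

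[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] N. N. Leonenko, M. S. Taqqu, and Gy. H. Terdik. Estimation of the covariance function of Gaussian isotropic random fields on spheres, related Rosenblatt-type distributions and the cosmic variance problem. *Electron. J. Stat.*, 12:3114–3146, 2018.

[18] F. Liese. Eine informationstheoretische Bedingung für die Äquivalenz unbegrenzt teilbarer Punktprozesse. *Math. Nachr.*, 70:183–196, 1975.

[19] K. S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.*, 10:1195–1208, 1982.

[20] D. Marinucci and G. Peccati. Ergodicity and Gaussianity for spherical random fields. *J. Math. Phys.*, 51:043301, 2010.

[21] D. Marinucci and G. Peccati. *Random Fields on the Sphere*. Cambridge University Press, 2011.

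[22] H. Masuda. Joint estimation of discretely observed stable Lévy processes with symmetric Lévy density. *J. Japan Statist. Soc.*, 39:49–75, 2009. (The rate in Section 5 corresponds, with $n=L^2$, to the known parametric rate $n^{1/2-1/\beta}$ for the drift of a stable process.)

[23] F. J. Narcowich, P. Petrushev, and J. D. Ward. Localized tight frames on spheres. *SIAM J. Math. Anal.*, 38:574–594, 2006.

[24] R. Roy. Estimation of the covariance function of a homogeneous process on the sphere. *Ann. Statist.*, 1:780–785, 1973.

[25] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[26] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[27] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[28] J. Ziegel. Convolution roots and differentiability of isotropic positive definite functions on spheres. *Proc. Amer. Math. Soc.*, 142:2063–2077, 2014.
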